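# Order-Optimal Cost–Delay Tradeoffs for Non-Preemptive Graph Scheduling in the Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

In stream processing, a job is a graph whose nodes must be placed on a cluster of machines, and every edge between two machines has a cost. Ghaderi, Shakkottai and Srikant gave a non-preemptive scheduler whose average cost is within $\epsilon$ of optimal, but its guarantee allows queues exponential in a power of $1/\epsilon$. We work in their model, with finitely many job types, Poisson arrivals and exponential service times. For every fixed cluster and every load in the interior of the capacity region, we show that the least mean queue size compatible with cost gap $\epsilon$ is $\Theta(1)$, $\Theta(\log(1/\epsilon))$, $\Theta(1/\sqrt\epsilon)$ or $\Theta(1/\epsilon)$. A finite criterion decides which order holds, and all four occur with a single job type. One frame-based algorithm attains each order as its frame length is tuned. It is not given the arrival rates, but its computation may be exponential in the cluster size. A second algorithm does polynomial work per step and has mean queue size $O(1/\epsilon)$, which is optimal in the worst case.

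**Keywords:** Graph Partitioning, Non-Preemptive Scheduling, Cost–Delay Tradeoff, Lyapunov Functions

## 1. Introduction

A stream processing job is a graph of tasks that exchange data for as long as the job runs. A scheduler can reduce network traffic by holding a job until a good placement becomes free. Since running jobs are expensive to move, each placement also restricts later ones. We ask how much waiting is needed to bring the traffic cost within $\epsilon$ of its minimum when running jobs are never moved or stopped.

Ghaderi, Shakkottai and Srikant [1] introduced a queueing model for this question. Their main result (Theorem 2 and Corollary 1 there) concerns a randomized algorithm that needs neither preemption nor the arrival rates. For a cost gap $\epsilon$ and a fixed $b\in(0,1)$, it gives
$$\sum_j\mathbb E\log^{1-b}Q_j=O(\epsilon^{-8/b^2}).$$
This does not bound the mean queue size, and no lower bound accompanies it.

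We determine the optimal order of the mean queue size at every interior load. The static optimum mixes several configurations of the cluster. The answer depends on which of these can be reached from one another, at no extra cost, by replacing one job at a time.

### 1.1 Related Work

Later work on non-preemptive scheduling under packing constraints has mainly addressed throughput and response time [2, 3, 4]. Tunable tradeoffs with running, migration or switching costs appear in [5, 6].

The closest upper bound is that of Wang, Llorca, Tulino and Javidi [7]. Their Theorem 2 states an $[O(1/V),O(V)]$ cost–delay tradeoff under reconfiguration overheads. In their model each node or link serves one commodity at a time, and it switches when the exact maximum weight exceeds the current weight by a threshold.

Sharp tradeoffs are known when actions can be changed freely. They include the square-root law of Berry and Gallager [8], Neely's logarithmic law for piecewise linear costs [9], and the single-queue results of [10] for monotone policies. Our cost is piecewise linear. Even so, forbidding preemption can force queues of order $1/\sqrt\epsilon$ or $1/\epsilon$ inside a linear piece.

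We borrow several tools: virtual templates and random placement [1], threshold switching [7], drift-plus-penalty analysis [11], steering queues toward a positive level [9], proximal steps [12], and pick-and-compare scheduling [13]. One of our Lyapunov functions adapts Graf's construction from $N$-body scattering theory [14]. A different load-independent robustness property of Max Weight is proved in [15].

### 1.2 Main Contributions

All results concern the model of Section 2 at interior loads.

- **Lower Bounds at Every Load.** We divide the loads into four regimes and bound the performance of every non-preemptive policy, including those that know all the rates (Theorem 1).
- **One Algorithm for All Four Regimes.** A frame-based algorithm with a single parameter matches these bounds without being given the arrival rates (Theorem 2). It is not computationally efficient.
- **Low Complexity with Linear Queues.** A randomized algorithm has mean queue size $O(1/\epsilon)$ under the hypotheses of [1] (Theorem 3). In some clusters this order is optimal on an open set of loads.

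### 1.3 Notations

We write $|\cdot|$ for cardinality or Euclidean norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. For a process $X$, let $\operatorname{avg}X=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EX(s)\,ds$, and similarly for sequences. The letters $B$ and $a$ denote positive constants that may change from line to line.

## 2. System Model and Definitions

*Cluster and jobs.* The machines have $M$ slots in total. There are $J$ job types. Type $j$ is a nonempty graph with at most $M$ nodes and no parallel edges. Its jobs arrive as a Poisson process of rate $\lambda_j>0$ and need exponential service times of rate $\mu_j$. These variables are all independent, and $\rho_j=\lambda_j/\mu_j$.

*Templates and configurations.* A *template* $A$ of type $j$ is an injective map from the nodes of that graph to the slots. Its cost $b_A$ is the number of edges whose ends lie on different machines. A *configuration* $C$ is a set of templates with disjoint slots. It has $n_j(C)$ templates of type $j$ and cost $b(C)=\sum_{A\in C}b_A\le M^2$.

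The set of configurations is $\mathcal C$. For a distribution $\pi$ on $\mathcal C$, the means of $n$ and $b$ are written $n(\pi)$ and $b(\pi)$.

*Policies.* Let $Q_j(t)$ count the waiting and running jobs of type $j$, and let $C(t)$ be the configuration of running jobs. Both are right-continuous, and the system starts empty. A *policy* may use the past and randomization, but it does not see future arrivals or remaining service times. Every policy is non-preemptive: a job keeps its template until it finishes. As in [1], our algorithms may use the service rates.

## 3. Problem Formulation

For $\mathcal D\subseteq\mathcal C$, let $\Lambda(\mathcal D)=\operatorname{conv}\{n(C):C\in\mathcal D\}$. The capacity region is $\Lambda=\Lambda(\mathcal C)$. We assume $\rho\in\operatorname{int}\Lambda$. Equivalently, $(1+\delta)\rho\in\Lambda$ for some $\delta>0$, which is the hypothesis of [1].

**Definition 1 (Static Problem).** For $z\in\Lambda$, let $G(z)=\min\{b(\pi):n(\pi)=z\}$.

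Thus $G(\rho)$ is the benchmark $G(x^\star)$ of [1], where we read the template frequencies $x_A$ as marginals of a distribution on configurations, as they are introduced there. The function $G$ is convex and piecewise affine. It is nondecreasing, since deleting templates never raises the cost. Fix a Lipschitz constant $L\ge1$ for $G$. The mean queue size and the cost gap of a policy are
$$\bar Q=\operatorname{avg}\|Q\|_1,\qquad \Delta=\operatorname{avg}b(C)-G(\rho).$$

**Definition 2 (Exchange Classes).** For $p\in\mathbb R^J$, let
$$g(p)=\max_{C\in\mathcal C}\,\{p\cdot n(C)-b(C)\},$$
and let $\mathcal F(p)$ be the set of maximizers. Configurations $C,C'$ are *adjacent* if $|C\setminus C'|\le1$ and $|C'\setminus C|\le1$. The *classes* of $\mathcal F(p)$ are the connected components of the graph induced on it.

**Definition 3 (Regimes).** If $G$ is differentiable at $\rho$, put $\mathcal F=\mathcal F(\nabla G(\rho))$. Such a load is in

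- **regime I** if $\emptyset\in\mathcal F$;
- **regime II** if $\emptyset\notin\mathcal F$ and $\rho\in\operatorname{int}\Lambda(\mathcal K)$ for some class $\mathcal K$ of $\mathcal F$;
- **regime III** if it is in neither of these, but $\rho\in\Lambda(\mathcal K)$ for some class $\mathcal K$ of $\mathcal F$.

All other interior loads, including those where $G$ is not differentiable, are in **regime IV**.

**Theorem 1.** *Fix the system and $\rho\in\operatorname{int}\Lambda$. There is a constant $B$ such that every policy with $\bar Q<\infty$ has $\Delta\ge0$ and*
$$\Delta\ge\begin{cases}e^{-B(1+\bar Q)}&\text{in regime II},\\ B^{-1}(1+\bar Q)^{-2}&\text{in regime III},\\ B^{-1}(1+\bar Q)^{-1}&\text{in regime IV}.\end{cases}$$

*Example.* Take six machines with $6,6,1,1,1,1$ slots and one job type, a triangle with one pendant edge. Then $\Lambda=[0,4]$ and $G(\rho)=2(\rho-2)^+$. Appendix B verifies the following table.

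| Load | $0<\rho<2$ | $\rho=2$ | $2<\rho<3$ | $\rho=3$ | $3<\rho<4$ |
|---|---|---|---|---|---|
| Regime | I | IV | II | III | IV |

## 4. Order-Optimal Frame-Based Algorithm

The algorithm maintains a configuration $R$ of *reserved* templates, initially empty. Waiting jobs immediately fill idle reserved templates of their type. Hence $C\subseteq R$ and $n_j(C)=\min\{Q_j,n_j(R)\}$.

An occupied template *rings* when its job finishes. An idle template of type $j$ rings on a dummy exponential timer of rate $\mu_j$. To move $R$ to an adjacent configuration, we wait until the template to be removed rings, and make the change before refilling it. A move that removes nothing is immediate. Thus no job is interrupted.

The parameter is the frame length $\tau$. Put $m=M+\mu_{\max}(4L+2M+2)\tau$. For each of the finitely many gradients $p$ of $G$, fix an ordering of the classes of $\mathcal F(p)$.

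**Algorithm 1.** At each time $k\tau$, $k=0,1,\dots$:

1. Let $\hat\rho_j$ be the number of type-$j$ arrivals so far divided by $\mu_jk\tau$, with $\hat\rho=0$ if $k=0$. Put $y_j=(Q_j-m)/(\mu_j\tau)$.
2. Call $\mathcal D\subseteq\mathcal C$ *deep* if $\Lambda(\mathcal D)$ contains the ball of radius $2/\tau$ about $\hat\rho$. Call it *near* if $\operatorname{dist}(\hat\rho,\Lambda(\mathcal D))\le1/\tau$.
3. If no gradient $p$ has $\mathcal F(p)$ deep, set $\mathcal D=\mathcal C$. Otherwise take that $p$, and let $\mathcal D$ be the first available choice among:
   - the first deep class of $\mathcal F(p)$;
   - the first near class of $\mathcal F(p)$, provided $|y-p|\le1$;
   - $\mathcal F(p)$ itself.
4. Choose a distribution $\pi$ on $\mathcal D$ that minimizes $b(\pi)+\frac12|y+\hat\rho-n(\pi)|^2$.
5. During the frame, make each $C'$ in the support of $\pi$ the target for one interval of length $\pi(C')\tau$. Move $R$ toward the target along a simple path of adjacent configurations, inside $\mathcal D$ if such a path exists. Then hold $R$ at the target.

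**Theorem 2.** *Fix the system and $\rho\in\operatorname{int}\Lambda$. There are constants $B,a,\tau_0>0$ such that, for all $\tau\ge\tau_0$, Algorithm 1 has $\bar Q\le B\tau$ and*
$$\Delta\le\begin{cases}0&\text{in regime I},\\ Be^{-a\tau}&\text{in regime II},\\ B/\tau^2&\text{in regime III},\\ B/\tau&\text{in regime IV}.\end{cases}$$

Every policy has $\bar Q\ge\|\rho\|_1$ by Lemma 1 below, so the two theorems give the following.

**Corollary 1.** *Fix the system and $\rho\in\operatorname{int}\Lambda$. As $\epsilon\to0$, the infimum of $\bar Q$ over policies with $\Delta\le\epsilon$ is*
$$\Theta(1),\qquad\Theta(\log(1/\epsilon)),\qquad\Theta(1/\sqrt\epsilon),\qquad\Theta(1/\epsilon)$$
*in regimes I, II, III and IV respectively. Algorithm 1 attains this order for a suitable $\tau$.*

*Remark 1. The price of avoiding interruptions.* With preemption and migration, $R$ could jump to its target at once. The proof of Theorem 2 would then give $\Delta\le Be^{-a\tau}$ wherever $G$ is differentiable; see (9). In the example with $3<\rho<4$, forbidding interruptions therefore raises the required queue size from $O(\log(1/\epsilon))$ to $\Theta(1/\epsilon)$.

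## 5. Low Complexity Algorithm

Algorithm 1 needs the classes, and listing them may take time exponential in $M$. The next algorithm only compares two configurations at a time. It has parameters $V,\theta>0$ and uses the weight
$$W(C')=Q\cdot n(C')-Vb(C').$$

To draw a *random candidate*, start from an empty copy of the cluster and choose $k$ uniformly from $\{0,\dots,M\}$. Then, $k$ times, choose a uniform type and place its nodes in uniformly random free slots if it fits. Each configuration is drawn with probability at least
$$q=\big((M+1)J^MM!\big)^{-1}.$$

**Algorithm 2.** Maintain a target configuration $T$, initially empty.

1. At each tick of a rate-one Poisson clock, draw a random candidate $C'$. Replace $T$ by $C'$ if $W(C')\ge W(T)+\theta V$.
2. After every tick, arrival or departure, start as many waiting jobs as possible in those templates of $T$ whose slots are all free.

Running jobs outside $T$ are left to finish. Each step takes $O(M^2+J)$ operations, and there is one queue per type.

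**Theorem 3.** *There are $\theta,B>0$, independent of the arrival rates, with the following property. If $(1+\delta)\rho\in\Lambda$ for some $\delta\in(0,1]$, and $V\ge\max\{B/\delta,q^{-2}\}$, then Algorithm 2 has*
$$\Delta\le B/V,\qquad \bar Q\le BV.$$
*The cost bound holds even if the unoccupied templates of $T$ are also charged. Moreover, $B$ and $1/\theta$ are bounded by a polynomial in $M$ whose degree and coefficients depend only on $J$ and $\mu$.*

**Corollary 2.** *For $0<\epsilon\le\delta$, the choice $V=B/\epsilon+q^{-2}$ gives $\Delta\le\epsilon$ and $\bar Q\le B^2/\epsilon+Bq^{-2}$.*

*Remark 2. Comparison with [1].* The condition $\epsilon\le\delta$ also appears in the main theorem of [1]. The large constant caused by blind sampling enters our bound only additively. By Theorem 1, the order $1/\epsilon$ cannot be improved in regime IV. We do not claim that Algorithm 2 is optimal in the other regimes.

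## 6. Proofs

Fix a subgradient $p$ of $G$ at $\rho$. Since $\rho$ is interior and $G$ is nondecreasing, $p\ge0$ and $|p|\le L$. Also $g(p)=p\cdot\rho-G(\rho)$. Define the *excess cost*
$$r(C)=b(C)-G(\rho)-p\cdot(n(C)-\rho).$$
It is nonnegative and vanishes exactly on $\mathcal F(p)$.

**Lemma 1.** *If $\bar Q<\infty$, then $\frac1t\int_0^t\mathbb E\,n(C(s))\,ds\to\rho$. Hence $\Delta=\operatorname{avg}r(C)$, and the lower limit of the average cost is at least $G(\rho)$.*

*Proof.* We have $\mathbb EQ_j(t)=\mu_j\int_0^t(\rho_j-\mathbb E\,n_j(C(s)))\,ds$. This function is nonnegative and Lipschitz, and its integral over $[0,t]$ is $O(t)$. It is therefore $O(\sqrt t)$. The other claims follow from the definition of $r$. ∎

Call $p_j-b_A$ the *reward* of a type-$j$ template $A$. Let $\nu(C)\le M$ count the templates of $C$ with positive reward.

**Lemma 2.**

*(a) For any $p'$, $G$ is differentiable at $\rho$ with gradient $p'$ if and only if $\rho\in\operatorname{int}\Lambda(\mathcal F(p'))$.*

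*(b) If $\emptyset\in\mathcal F(p)$, then $\mathcal F(p)$ is closed under subsets and is a single class.*

*(c) If $C,C'\in\mathcal F(p)$ and $|C\setminus C'|\le1$, then $\nu(C')\ge\nu(C)$, with equality only if they are in the same class. In particular, $\nu$ is constant on classes.*

*Proof.* We have $G(z)\ge p'\cdot z-g(p')$, with equality exactly on $\Lambda(\mathcal F(p'))$. A piecewise affine convex function is affine near any interior point of differentiability. This proves (a).

A member of $\mathcal F(p)$ contains no template of negative reward, since deleting it would raise the total. If $\emptyset\in\mathcal F(p)$, then $g(p)=0$, so members contain only templates of zero reward. This proves (b).

For (c), delete the zero-reward templates from $C$ and $C'$ one at a time. This changes neither their classes nor $\nu$. The resulting sets $C_+,C'_+$ have equal total reward, and $|C_+\setminus C'_+|\le1$. If $C_+\subseteq C'_+$, they are equal. Otherwise one template is replaced by $k\ge1$ templates. If $k=1$ the sets are adjacent, and if $k\ge2$ then $\nu$ increases. ∎

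### 6.1 Proof of Theorem 1

Constants here depend on the system and $\rho$, but not on the policy. We use countably many time averages of expectations. Pass to a sequence of times along which they all converge, and denote the limits by $\langle\cdot\rangle$. By Lemma 1, $\langle r\rangle\le\Delta$. Since $\mathcal C$ is finite,
$$\langle\mathbf 1\{C\notin\mathcal F(p)\}\rangle\le B\Delta.\tag{1}$$

#### Step 1: Regime II

Let $s_k=\langle\mathbf 1\{\|Q\|_1=k\}\rangle$ and $s=\langle\mathbf 1\{C=\emptyset\}\rangle$. Then $s_0\le s\le B\Delta$ by (1). Balancing the crossings between levels $k$ and $k+1$ gives
$$\|\lambda\|_1s_k\ge\mu_{\min}(s_{k+1}-s).$$
By induction, $s_k\le s(1+\|\lambda\|_1/\mu_{\min})^k$. Markov's inequality gives $\sum_{k\le2\bar Q}s_k\ge\frac12$, and the bound follows.

#### Step 2: A Test Function

Fix a bounded nondecreasing $C^2$ function $\phi$ with bounded first and second derivatives, such that $\phi',\phi''\ge1$ on $[-2,2]$. Let $u(t)$ be an adapted, piecewise constant unit vector, and let $\sigma$ be its limiting expected number of changes per unit time. Put
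$$Y=\frac1\ell\sum_j\frac{u_jQ_j}{\mu_j},\qquad \ell\ge1/\mu_{\min}.$$

By Taylor's formula, arrivals and departures give $\phi(Y)$ the drift $\ell^{-1}\phi'(Y)\,u\cdot(\rho-n(C))$ plus a remainder. The remainder is always at least $-B/\ell^2$. When $|Y|\le1$, all its terms are nonnegative, and the arrivals alone contribute at least $\sum_j\lambda_ju_j^2/(2\mu_j^2\ell^2)\ge a/\ell^2$.

Markov's inequality gives $\langle\mathbf 1\{|Y|>1\}\rangle\le\bar Q/(\mu_{\min}\ell)$. Choose $\ell$ to be a large constant times $1+\bar Q$. Then $\langle\mathbf 1\{|Y|\le1\}\rangle\ge\frac12$, and the average remainder is at least $a/\ell^2$, with a smaller $a$.

Since $\phi$ is bounded, its total average drift is zero, and each change of $u$ alters it by at most $B$. Therefore
$$\frac1\ell\big\langle\phi'(Y)\,u\cdot(\rho-n(C))\big\rangle+\frac a{\ell^2}\le B\sigma.\tag{2}$$

#### Step 3: Regimes III and IV

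Suppose first that $G$ has a second subgradient $p'\ne p$ at $\rho$, with excess cost $r'$. Take the constant vector $u=(p-p')/|p-p'|$. Then
$$|u\cdot(\rho-n(C))|\le\frac{r(C)+r'(C)}{|p-p'|}.$$
Lemma 1 applies to both subgradients. So (2), with $\sigma=0$, gives $a/\ell^2\le B\Delta/\ell$, as required.

Now suppose that $G$ is differentiable at $\rho$. By Lemma 2(a,b) and Definition 3, no class $\mathcal K$ has $\rho\in\operatorname{int}\Lambda(\mathcal K)$. By separation, each class has a unit vector $u_{\mathcal K}$ such that
$$u_{\mathcal K}\cdot(\rho-n(C))\ge\gamma\qquad(C\in\mathcal K).$$
Here $\gamma=0$ in regime III, and $\gamma$ is a positive constant in regime IV. Let $u(t)=u_{\mathcal K}$ for the class $\mathcal K$ most recently visited by $C$, with an arbitrary initial value.

Call a departure *costly* if $C\notin\mathcal F$ just before it. By (1), costly departures have average rate at most $B\Delta$. Consider the successive values that $C$ takes in $\mathcal F$. If no costly departure separates two consecutive values, then at most one template of the first is missing from the second.

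By Lemma 2(c), along a run of such values $\nu$ never decreases, and it increases at every change of class. Hence, if $N$ costly departures occur by time $t$, then $u$ changes at most $(M+1)(N+1)$ times. So $\sigma\le B\Delta$.

By (1) and the choice of $\ell$, the average in (2) is at least $\gamma/2-B\Delta$. Thus
$$\frac\gamma{2\ell}+\frac a{\ell^2}\le B\Delta,$$
which gives both remaining bounds. ∎

### 6.2 Proof of Theorem 2

*Proof Outline.* Step 1 identifies the set $\mathcal D$ that the algorithm uses. Step 2 shows that each frame moves $y$ toward $p$, up to noise. Step 3 bounds the queues and the idle reservations, and Step 4 bounds the cost. Constants depend on the system and $\rho$ but not on $\tau$, which is taken large.

#### Step 1: Identifying the Regime

Call a frame *accurate* if $|\hat\rho-\rho|\le1/\tau$ at its start. For fixed $\tau$, the probability that frame $k$ is inaccurate decays exponentially in $k$. Also $\|Q(t)\|_1$ is at most the Poisson number of arrivals by time $t$. By Cauchy–Schwarz,
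$$\mathbb E\big[(1+\|Q((k+1)\tau)\|_1+\|Q(k\tau)\|_1)^2\,;\ \text{frame }k\text{ inaccurate}\big]\to0.$$
All quantities averaged below grow at most quadratically in $Q$. So inaccurate frames contribute nothing to the averages, and it suffices to prove drift inequalities for accurate frames.

Only finitely many polytopes are involved. Hence, for large $\tau$ and in an accurate frame, $\mathcal D$ is deep exactly when $\rho\in\operatorname{int}\Lambda(\mathcal D)$, and near exactly when $\rho\in\Lambda(\mathcal D)$. Put $w=|y-p|$. By Lemma 2(a,b), accurate frames use the following sets.

- In regimes I and II, $\mathcal D$ is a fixed class $\mathcal K$ with $\rho\in\operatorname{int}\Lambda(\mathcal K)$.
- In regime III, $\mathcal D$ is a fixed class $\mathcal K$ with $\rho\in\Lambda(\mathcal K)$ if $w\le1$, and $\mathcal D=\mathcal F$ if $w>1$.
- In regime IV, $\mathcal D=\mathcal F$ if $G$ is differentiable at $\rho$, and $\mathcal D=\mathcal C$ otherwise.

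So $\rho\in\Lambda(\mathcal D)$ always. Except in regime III with $w\le1$, $\Lambda(\mathcal D)$ contains a ball about $\rho$ of some fixed radius $\eta\in(0,1]$.

#### Step 2: The Drift over One Frame

Let $\bar r(z)=G(z)-G(\rho)-p\cdot(z-\rho)$. This function is nonnegative and $2L$-Lipschitz, and it vanishes on $\Lambda(\mathcal F(p))$.

For each $\mathcal D$ above, the cheapest distribution on $\mathcal D$ with mean $z$ costs $G(z)$. Hence $b(\pi)=G(n(\pi))$, and $n(\pi)$ minimizes $G(z)+\frac12|y+\hat\rho-z|^2$ over $\Lambda(\mathcal D)$. Let $z^\circ$ be the minimizer with $\rho$ in place of $\hat\rho$. Proximal maps are nonexpansive, so $|n(\pi)-z^\circ|\le1/\tau$.

Put $y^\circ=y+\rho-z^\circ$ and $w^\circ=|y^\circ-p|$. The optimality condition for $z^\circ$ is
$$(y^\circ-p)\cdot(z^\circ-z)\ge\bar r(z^\circ)-\bar r(z)\qquad(z\in\Lambda(\mathcal D)).$$
Take $z=\rho$ and expand $w^2=|(y^\circ-p)+(z^\circ-\rho)|^2$. This gives
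$$(w^\circ)^2\le w^2-2\bar r(z^\circ).\tag{3}$$

If $\Lambda(\mathcal D)$ contains the $\eta$-ball and $w^\circ>0$, take instead $z=\rho+\eta v$ with $v=(y^\circ-p)/w^\circ$. Then
$$w\ge v\cdot(y-p)=w^\circ+v\cdot(z^\circ-\rho)\ge w^\circ+\eta-\bar r(\rho+\eta v)/w^\circ.\tag{4}$$
Here $\bar r(\rho+\eta v)\le2L\eta$. In the exceptional case of Step 1, $w^\circ\le w\le1$. So in all cases
$$w^\circ\le\max\{4L,\ w-\eta/2\}.\tag{5}$$

We next bound the noise, conditionally on the history at the start of the frame. Let $S$ be the time in the frame during which $R$ differs from its target. There are at most $|\mathcal C|$ targets, and each path has at most $|\mathcal C|$ moves. So $S$ is stochastically dominated by a sum of $|\mathcal C|^2$ independent exponentials of rate $\mu_{\min}$.

Let $H_j$ and $N_j$ count the type-$j$ arrivals and rings in the frame. Put
$$\alpha_j=\frac{H_j-\lambda_j\tau}{\mu_j\tau},\qquad \zeta_j=\alpha_j-\frac{N_j-\mu_j\tau z_j^\circ}{\mu_j\tau},\qquad \Xi=|\alpha|+|\zeta|.$$
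The variables $H_j-\lambda_j\tau$ and $N_j-\mu_j\int n_j(R)\,dt$ are compensated counts with bounded intensity. They have mean zero, variance $O(\tau)$, and moment generating function at most $e^{Bs^2\tau}$ for $|s|\le1$. Also $|\int n_j(R)\,dt-\tau z_j^\circ|\le MS+1$. These facts, with Chernoff's bound and Cauchy–Schwarz for the last estimate, give
$$|\mathbb E\zeta|\le B/\tau,\qquad \mathbb E\,\Xi^2\le B/\tau,\qquad \mathbb E(\Xi-\eta/4)^+\le Be^{-a\tau}.\tag{6}$$

Use primes for values at the end of the frame. If no idle type-$j$ template rings, then $y_j'=y_j^\circ+\zeta_j$. Otherwise $y_j'\ge y_j^\circ+\zeta_j$, and $Q_j<M$ at some time in the frame, so $Q_j'\le M+H_j$. Since $m\ge M+\lambda_j\tau$ and $p_j\ge0$, this gives $y_j'-p_j\le\alpha_j$. In both cases
$$|y_j'-p_j|\le\max\{|y_j^\circ-p_j+\zeta_j|,\ |\alpha_j|\}.$$
Using (6) and $w^\circ\le w$, we obtain
$$w'\le w^\circ+\Xi,\qquad \mathbb E(w')^2\le(w^\circ)^2+B(1+w)/\tau.\tag{7}$$

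#### Step 3: Queue Sizes and Idle Templates

By (5), $(w^\circ)^2\le w^2-\eta w+B$. Summing the second inequality in (7) over frames gives $\operatorname{avg}w\le B$ for large $\tau$. Hence $\bar Q\le B\tau$. Summing it again gives
$$\operatorname{avg}\big(w^2-(w^\circ)^2\big)\le B/\tau,\tag{8}$$
where the summand is taken as zero in inaccurate frames.

Let $f=(w-4L-1)^+$. By (5) and (7),
$$f'\le(f-\eta/4)^++(\Xi-\eta/4)^+\le f-\tfrac\eta4\mathbf 1\{f\ge1\}+(\Xi-\eta/4)^+.$$
Therefore $\operatorname{avg}\mathbf 1\{w\ge4L+2\}\le Be^{-a\tau}$ by (6).

A frame with $w<4L+2$ starts with every $Q_j\ge M+2\mu_{\max}M\tau$. An idle reserved template then requires $N_j>2\mu_{\max}M\tau$ for some $j$. This has probability at most $Be^{-a\tau}$, because $N_j$ has intensity at most $\mu_{\max}M$. So $\operatorname{avg}\mathbf 1\{C\ne R\}\le Be^{-a\tau}$, and Lemma 1 gives
$$\Delta\le\operatorname{avg}r(R)+Be^{-a\tau}.\tag{9}$$

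#### Step 4: Partitioning Cost

In an accurate frame,
$$\mathbb E\int r(R)\,dt\le\tau\,\bar r(n(\pi))+B\,\mathbb ES\le\tau\,\bar r(z^\circ)+B.$$
By (3) and (8), $\operatorname{avg}r(R)\le B/\tau$. With (9), this settles regime IV.

In the other regimes, let $\gamma_k$ be the probability that frame $k$ is inaccurate or has $\mathcal D\ne\mathcal K$. Let $\beta_k$ be the probability that it starts with $R\notin\mathcal K$.

A frame with $\mathcal D=\mathcal K$ that starts in $\mathcal K$ stays there. If it starts outside, it ends in $\mathcal K$ unless $S=\tau$, which has probability at most $\frac12$ for large $\tau$. Hence $\beta_{k+1}\le\gamma_k+\beta_k/2$, and $\operatorname{avg}\beta\le2\operatorname{avg}\gamma$.

All targets of accurate frames lie in $\mathcal F$. Such a frame spends time at most $S$ outside $\mathcal F$, and no time there if it has $\mathcal D=\mathcal K$ and starts in $\mathcal K$. Consequently
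$$\operatorname{avg}\mathbf 1\{R\notin\mathcal F\}\le\frac B\tau\operatorname{avg}\gamma.\tag{10}$$

In regimes I and II, $\gamma_k\to0$, so the right side is zero. Regime II follows from (9). In regime I, $R\in\mathcal F$ implies $C\in\mathcal F$ by Lemma 2(b), so $\Delta=0$ by Lemma 1.

In regime III, an accurate frame with $\mathcal D\neq\mathcal K$ has $\mathcal D=\mathcal F$ and $w>1$. The term with $\bar r$ in (4) then vanishes, so $w^\circ\le w-\eta$ and $w^2-(w^\circ)^2\ge\eta$. In the other accurate frames this difference is nonnegative by (3). Thus (8) gives $\operatorname{avg}\gamma\le B/\tau$. Now (9) and (10) give $\Delta\le B/\tau^2$. ∎

### 6.3 Proof of Theorem 3

*Proof Outline.* The target is only approximately optimal for the prices $x=Q/V$, so the quadratic Lyapunov function would leave a cost gap of order $\theta$. Step 1 gives a nearby function whose gradient makes the target exactly optimal. Step 2 controls the time spent sampling and switching. Step 3 combines the two.

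In this subsection, constants are independent of $\lambda,\delta,V,q$ and are polynomial in $M$ for fixed $J,\mu$. This includes $L$, by Cramer's rule, since each affine piece of $G$ is determined by $J+1$ integer points $(n(C),b(C))$.

Let $\mathcal L$ be the generator of the Markov chain $(Q,C,T)$. Arrivals and departures have total rate at most $\xi=2M\mu_{\max}$.

#### Step 1: Exact Prices

Let $\mathcal H$ consist of the affine functions $h(x)=v\cdot x-c$ with integer coefficients $|v_j|\le M$ and $|c|\le M^2$. The next lemma is proved in Appendix A.

**Lemma 3.** *There are $\theta\in[1/B,1]$ and a smooth $\Phi:\mathbb R^J\to[0,\infty)$, with second derivatives bounded by $B$, such that the vector $P(x)=(\mu_j\partial_j\Phi(x))_j$ satisfies $\|P(x)-x\|_1\le B$ and*
$$h(x)\ge-2\theta\ \Longrightarrow\ h(P(x))\ge0\qquad(h\in\mathcal H).$$

Write $P=P(Q/V)$ and $\omega=1+\|Q\|_1/V$, and put
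$$D=\max_{C'}W(C')-W(T),\qquad e=\Big(\frac D{\theta V}-1\Big)^+.$$
Taking $h=x_j$ in Lemma 3 shows that $P\ge0$. Taking $h=-x_j$ shows that $P_j=0$ whenever $Q_j\le M$, since we may assume $V\ge M/\theta$.

Suppose $C\subseteq T$ and $e\le1$. Then $n_j(C)=\min\{Q_j,n_j(T)\}$, so $P\cdot n(C)=P\cdot n(T)$. Since $D\le2\theta V$, Lemma 3 applies for every $C'$ to
$$h(x)=x\cdot(n(T)-n(C'))-b(T)+b(C').$$
Hence $P\cdot n(T)-b(T)=g(P)$.

Let $b^+=\sum_{A\in C\cup T}b_A$. We have shown that $b^++g(P)-P\cdot n(C)$ vanishes in these states. In all other states it is at most $B_1\omega$ for a constant $B_1$, and $\mathbf 1\{C\not\subseteq T\}+e^2\ge1$.

For $U=V\Phi(Q/V)$, Taylor's formula gives $\mathcal LU\le P\cdot(\rho-n(C))+B/V$. Therefore
$$\mathcal LU+b^+\le P\cdot\rho-g(P)+B/V+B_1\omega\big(\mathbf 1\{C\not\subseteq T\}+e^2\big).\tag{11}$$

#### Step 2: Sampling and Switching

Define
$$Z=\frac1{\mu_{\min}}\Big(|C\setminus T|+\frac{MD}{\theta V}\Big)+\frac{3e^2}q.$$
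The transitions affect $Z$ as follows.

- A change of target raises $|C\setminus T|$ by at most $M$ and lowers $D$ by at least $\theta V$. So it increases neither the bracket nor $e$.
- A maximizer of $W$ is drawn at rate at least $q$, and afterwards $e=0$.
- Starting jobs leaves $Z$ unchanged. If $C\not\subseteq T$, departures reduce $|C\setminus T|$ at rate at least $\mu_{\min}$.
- An arrival or departure changes $D$ by at most $M$, and so changes $e$ by at most $d=M/(\theta V)$.

It follows that
$$\mathcal LZ\le-\mathbf 1\{C\not\subseteq T\}-3e^2+\frac BV+\frac{3\xi}q(2ed+d^2).$$
We have $6\xi ed/q\le e^2+9\xi^2d^2/q^2$. Also $d^2/q^2\le B/V$, because $V\ge q^{-2}$. Thus
$$\mathcal LZ\le-\mathbf 1\{C\not\subseteq T\}-2e^2+B/V.$$

The factor $\omega$ changes only at arrivals and departures, and then by $1/V$. Just after such a transition, $Z\le B(1+e^2/q)$, where $e$ is the value before it. Since $qV\ge\sqrt V$ and $V$ is large,
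$$\mathcal L(\omega Z)\le\omega\,\mathcal LZ+\frac BV\Big(1+\frac{e^2}q\Big)\le-\omega\big(\mathbf 1\{C\not\subseteq T\}+e^2\big)+\frac{B\omega}V.\tag{12}$$

#### Step 3: Lyapunov Analysis

Let $\Psi=U+B_1\omega Z\ge0$. For any $z\in\Lambda$ we have $g(P)\ge P\cdot z-G(z)$. So (11) and (12) give
$$\mathcal L\Psi+b^+\le G(z)-P\cdot(z-\rho)+B\omega/V.\tag{13}$$
Dynkin's formula applies, since the rates are bounded and $\Psi$ grows polynomially.

Every job fits in the empty cluster, so $\Lambda$ contains $\mathbf 1/J$. It also contains $(1+\delta)\rho$. By convexity it contains $z=\rho+\delta'\mathbf 1$, where $\delta'=\delta/((1+\delta)J)$. Insert this $z$ in (13), and use $\|P\|_1\ge\omega-B$ and the Lipschitz bound on $G$. Once $V\delta$ exceeds a large enough constant,
$$\mathcal L\Psi+b^+\le G(\rho)+B\delta'-\delta'\omega/2.$$

Integrating and using $b^+\ge0$ shows that $\bar Q<\infty$. By Lemma 1, the lower limit of the average of $b^+$ is then at least $G(\rho)$. The same inequality now gives $\operatorname{avg}\omega\le B$, that is, $\bar Q\le BV$. Finally, (13) with $z=\rho$ gives $\operatorname{avg}b^+\le G(\rho)+B/V$. ∎

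## 7. Conclusions

In the model of [1], the static cost function and the exchange classes together determine the order of the optimal cost–delay tradeoff at every interior load. A frame-based algorithm attains this order without being given the arrival rates. A low complexity algorithm attains the worst-case order $1/\epsilon$. We leave open whether an equally simple algorithm attains the better orders of regimes I–III, and whether the classification extends to general service times.

## Appendix A. Proof of Lemma 3

The construction follows the idea of [14]. Distances, projections and gradients here refer to the norm $\|x\|^2=\sum_jx_j^2/\mu_j$, so that $P=\nabla\Phi$. A *flat* is a nonempty intersection of zero sets of members of $\mathcal H$. The whole space is a flat.

There is a $\kappa\ge1$, polynomial in $M$, with two properties.

1. Every $h\in\mathcal H$ is $\kappa$-Lipschitz.
2. Suppose $y$ lies in a flat $E$, $h\in\mathcal H$ is not identically zero on $E$, and $|h(y)|<1/\kappa$. Then $h$ has a zero in $E$ within distance $\kappa|h(y)|$ of $y$.

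The first is clear. For the second, Cramer's rule shows that $E$ contains a rational point with common denominator at most $J!M^J$. It also shows that the direction space of $E$ is spanned by integer vectors with entries at most $J!M^J$ in absolute value. If $h$ is a nonzero constant on $E$, its absolute value is at least $1/(J!M^J)$, which the choice of $\kappa$ excludes. Otherwise $h$ changes by at least $1$ along one of the spanning vectors, and we move from $y$ in that direction or its opposite.

Put $s_k=(4\kappa^2)^{k-J-1}$ for $0\le k\le J$, and define
$$\Phi_0(x)=\max_E\ \tfrac12\big(\|x\|^2-\operatorname{dist}(x,E)^2+s_{\operatorname{codim}E}^2\big).$$
This function is nonnegative and locally Lipschitz. Wherever it is differentiable, its gradient is the projection $y$ of $x$ onto a maximizing flat $E$. Let $k=\operatorname{codim}E$. Comparison with the whole space gives $\|x-y\|\le s_k\le1$.

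We claim that $h(x)\ge-\kappa s_0$ implies $h(y)\ge0$. If $h(x)>\kappa s_k$, this follows from property 1. Otherwise $|h(x)|\le\kappa s_k$, so $|h(y)|\le2\kappa s_k<1/\kappa$.

Suppose in this case that $h$ is not identically zero on $E$. By property 2, $E'=E\cap\{h=0\}$ is a flat of codimension $k+1$, and $\operatorname{dist}(x,E')\le3\kappa^2s_k$. Then
$$s_{k+1}^2-\operatorname{dist}(x,E')^2\ge7\kappa^4s_k^2>s_k^2,$$
which contradicts the maximality of $E$. So $h(y)=0$, and the claim holds.

Let $\chi$ be a fixed smooth symmetric probability density, rescaled to have support in the ball of radius $s_0/2$. Set $\Phi=\Phi_0*\chi$ and $\theta=s_0/4$. Then
$$P-\mathrm{id}=(\nabla\Phi_0-\mathrm{id})*\chi.$$
This has norm at most $1$ and derivatives $O(1/s_0)$, which gives the stated bounds.

Finally, suppose $h(x)\ge-2\theta$. Then $h(x-z)\ge-\kappa s_0$ for all $z$ in the support of $\chi$. By the claim, $h(\nabla\Phi_0(x-z))\ge0$ for almost every such $z$. Since $h$ is affine, averaging gives $h(P(x))\ge0$. ∎

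## Appendix B. Verification of the Example

A job placed whole on one machine costs $0$. A job with its triangle on one machine and its pendant node elsewhere costs $1$. Every other template costs at least $2$, and cost exactly $2$ requires a $2+2$ or $3+1$ split of the nodes. At price $p=2$, costs $0,1,2$ give rewards $2,1,0$.

Charge each positive reward to the large machine that holds the triangle. A large machine can hold one whole job and no further triangle, or at most two triangles of cost-one jobs. It therefore earns at most $2$, and $g(2)=4$. This value is attained both by two whole jobs and by four cost-one jobs. Hence $G(\rho)=2(\rho-2)^+$ on $\Lambda=[0,4]$. Loads below $2$ are in regime I, and $\rho=2$ is in regime IV.

The members of $\mathcal F(2)$ are of three kinds.

- Two whole jobs ($\nu=2$). The remaining slots admit one cost-two job but not two, so $n\in\{2,3\}$.
- One whole job and two cost-one jobs ($\nu=3$). No cost-two job fits, so $n=3$.
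- Four cost-one jobs ($\nu=4$), so $n=4$.

By Lemma 2(c), different kinds lie in different classes. Adding the cost-two job in the first kind is a move between adjacent configurations. So some class has $\Lambda(\mathcal K)=[2,3]$, and no class has $\Lambda(\mathcal K)$ meeting $(3,4)$. This gives regime II on $(2,3)$, regime III at $\rho=3$, and regime IV on $(3,4)$.
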